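# The sample complexity of multiple feature selection with binary data

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms that return all solutions of a feature selection problem are usually analyzed with error-free tests. We determine how many samples the problem itself requires. There are $p$ binary features and a binary target, and the only assumption on their distribution is that some set of at most $k$ features is sufficient for the target. The task is to return every such set, and no set whose excess squared loss is $\gamma$ or more. Let $L=k\log(ep/k)$. For $k\ge 8$, $p\ge 100k$ and $\gamma$ below an absolute constant, the minimax sample size is, up to constant factors,

$$\min\left\{\frac{2^{6k/7}L^{1/7}}{\gamma^{8/7}},\ \frac{2^{7k/8}L^{1/8}}{\gamma}\right\}+\frac{L}{\gamma}.$$

The same number of samples is necessary to return a single set with excess loss below $\gamma$. The rate is attained by an exhaustive search that uses a new, minimax optimal test of equivalence with a sufficient reference set.

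**Keywords** Feature selection · Multiple solutions · Markov blankets · Equivalence testing · Sample complexity

## 1 Introduction

When features are selected in order to understand a system, one selected set is an incomplete answer, because other sets may carry exactly the same information about the target. The TIE* algorithm (Statnikov et al. 2013) and the TMFBS algorithm (Borboudakis and Tsamardinos 2021) therefore look for all solutions. Both obtain a reference solution, generate candidates, and keep the candidates that pass a test of equivalence with the reference.

Their guarantees assume that the tests make no errors, and this assumption matters. In the experiments of Borboudakis and Tsamardinos (2021), the number of reported solutions could reach millions on small samples, and it tended to fall as the sample grew. They discuss three notions of equivalence and several tests, and advise combining tests to limit false discoveries. This leaves three basic questions. How much data does it take to separate the true solutions from the false ones? Does finding all solutions take more data than finding one? Which test should be used?

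For unrestricted discrete distributions, earlier work gives partial answers. Fitting a probability table to every set of $k$ features and keeping the best one succeeds with about $(2^k+L)/\gamma$ samples, up to logarithmic factors (see Massart 2007). If the target is a deterministic function of the features, the optimal rate for one solution is $(\sqrt{2^kL}+L)/\gamma$ (Beretta et al. 2025). In that case two conflicting observations refute a set, which is no longer true for a noisy target. Canonne et al. (2018) found the optimal rate for one conditional independence test between two binary variables. Tests of single features, however, cannot verify a solution without an assumption such as the composition property. Minimax rates have also been studied for linear models (Gao and Aragam 2025) and for rough-set reducts (Tran 2026). To our knowledge, the rate for a noisy target and an arbitrary distribution was open, even for one solution.

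We answer the three questions for binary data. Define

$$\rho(n,\lambda,\gamma)=\min\left\{\frac{n^{6/7}\lambda^{1/7}}{\gamma^{8/7}},\ \frac{n^{7/8}\lambda^{1/8}}{\gamma}\right\}+\frac{\lambda}{\gamma}.\tag{1}$$

In Sect. 3 we introduce an equivalence test whose level is valid for any reference, and which has power when the reference is sufficient. In Sect. 4 we use it to solve the multiple feature selection problem with $O(\rho(2^k,L,\gamma))$ samples, assuming only that a sufficient set of size at most $k$ exists. In Sect. 5 we show that the test is optimal, and that for $k\ge8$, $p\ge100k$ and small $\gamma$ even one solution requires $\Omega(\rho(2^k,L,\gamma))$ samples. In this range, *all solutions cost no more data than one*, up to a constant factor. For fixed $\gamma$ and $L=o(2^k)$ the cost is $o(2^k)$, so the solutions can be found while almost all cells of their probability tables are still empty. In contrast, a general test of information equivalence needs $\Omega(2^{4k/3})$ samples.

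## 2 Preliminaries

The feature set is $\mathbf F$, the feature vector is $X\in\{0,1\}^p$, and the target is $T\in\{0,1\}$. Observations are i.i.d. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants. Table 1 collects the notation.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\eta$, $\eta_{\mathbf S}$ | $E[T\mid X]$ and $E[T\mid X_{\mathbf S}]$ |
| $\Delta(\mathbf S)$ | excess squared loss $E(\eta-\eta_{\mathbf S})^2$ |
| $\mathcal S$ | all sets of at most $k$ features |
| $n$ | $2^k$, a bound on the number of values of $X_{\mathbf S}$ for $\mathbf S\in\mathcal S$ |
| $L$ | $k\log(ep/k)$, which is at least $\log\lvert\mathcal S\rvert$ |
| $n'$ | $\min(m,n)$, where $m$ is the sample size parameter |

### 2.1 Sufficient sets and equivalence

**Definition 1** (*Sufficient Set*) A set $\mathbf S$ is sufficient if $T\perp \mathbf F\setminus\mathbf S\mid\mathbf S$, or equivalently if $\Delta(\mathbf S)=0$. The sufficient sets of smallest size are the **solutions**.

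Borboudakis and Tsamardinos (2021) define three kinds of equivalence. For squared loss and unrestricted models, sets $\mathbf R$ and $\mathbf S$ are

- *performance equivalent* if $\Delta(\mathbf R)=\Delta(\mathbf S)$,
- *model equivalent* if $\eta_{\mathbf R}=\eta_{\mathbf S}$,
- *information equivalent* if $\eta_{\mathbf R}=\eta_{\mathbf R\cup\mathbf S}=\eta_{\mathbf S}$.

If $\mathbf R$ is sufficient, then $\eta_{\mathbf R}=\eta_{\mathbf R\cup\mathbf S}=\eta$, and all three reduce to $\Delta(\mathbf S)=0$.

### 2.2 Single and multiple feature selection from finite samples

Let $\mathcal P_k$ be the class of all distributions of $(X,T)$ with a sufficient set in $\mathcal S$. Faithfulness, composition and positivity are not assumed.

**Definition 2** (*Sample Complexities*) Let $m_{\rm one}$ be the least sample size at which some algorithm, for every distribution in $\mathcal P_k$, returns with probability at least $2/3$ a set $\mathbf S\in\mathcal S$ with $\Delta(\mathbf S)<\gamma$. Define $m_{\rm all}$ in the same way for algorithms that return a family $\mathcal A$ with

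$$\{\mathbf S\in\mathcal S:\Delta(\mathbf S)=0\}\ \subseteq\ \mathcal A\ \subseteq\ \{\mathbf S\in\mathcal S:\Delta(\mathbf S)<\gamma\}.\tag{2}$$

Any member of $\mathcal A$ solves the first problem, so $m_{\rm one}\le m_{\rm all}$.

### 2.3 Standard inequalities

We use three facts (see Boucheron et al. 2013).

**Hoeffding's inequality.** If the $\xi_i$ are independent and centered, and each lies in an interval of length one, then $P(\sum c_i\xi_i>t)\le\exp(-2t^2/\sum c_i^2)$.

**Modified logarithmic Sobolev inequality.** Let $Z$ be a bounded function of independent variables, and let $Z_\ell$ be any bounded function of all of them except the $\ell$-th. With $\phi(t)=e^t-t-1$, for every real $\theta$,

$$\theta E[Ze^{\theta Z}]-E[e^{\theta Z}]\log E[e^{\theta Z}]\le\sum_\ell E\big[e^{\theta Z}\phi(-\theta(Z-Z_\ell))\big].\tag{3}$$

**Data processing.** For any laws $P_1,P_0$ and event $\mathcal E$,

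$$\mathrm{KL}(P_1\Vert P_0)\ge P_1(\mathcal E)\log\frac1{P_0(\mathcal E)}-\log2.\tag{4}$$

## 3 Testing equivalence with a reference solution

### 3.1 The collision J-test

Let $\mathbf R\in\mathcal S$ be the reference and $\mathbf S\in\mathcal S$ the candidate. If $\mathbf S$ is sufficient, then two observations that agree on $\mathbf S$ have the same expected label, and no other predictor can tell which label will be larger. We check whether predictions made from $\mathbf R$ can. Testing a model against the fitted values of its rival is the idea of the J-test (Davidson and MacKinnon 1981). The difficulty here is that most cells of $\mathbf R$ may have no fitted value, and most of the others may contain a single observation.

Split $2m$ observations into halves $I$ and $I'$. Let $x_i$ and $y_i$ be the values of $\mathbf R$ and $\mathbf S$ in observation $i$, and define

$$M_y=\#\{i\in I:y_i=y\},\quad N_x=\#\{i\in I':x_i=x\},\quad H_x=\#\{i\in I\cup I':x_i=x\}.$$

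For distinct $i,j\in I$ with $y_i=y_j$, set

$$\omega_{ij}=\frac{N_{x_i}}{H_{x_i}}\cdot\frac{N_{x_j}}{H_{x_j}}\cdot\frac1{M_{y_i}},$$

and set $\omega_{ij}=0$ otherwise. For vectors $a,b$ indexed by $I$, define the positive semidefinite form

$$\langle a,b\rangle=\sum_{i<j}\omega_{ij}(a_i-a_j)(b_i-b_j).$$

---
**Algorithm 1** Collision J-test (CJT)

**Input:** Data, reference $\mathbf R$, candidate $\mathbf S$, threshold $\lambda\ge1$

1. Let $\hat f(x)$ be the mean label of the observations in $I'$ with $x_i=x$, or $0$ if there are none.
2. Set $v_i=\hat f(x_i)$ for $i\in I$.
3. **Reject** $\mathbf S$ if $\langle T,v\rangle>\sqrt{\lambda\langle v,v\rangle}$.
---

The weights limit the influence of every observation in both halves:

$$\sum_j\omega_{ij}\le\frac{N_{x_i}}{H_{x_i}}\le1,\qquad\sum_{i\in I:\,x_i=x}\ \sum_j\omega_{ij}\le N_x.\tag{5}$$

Write $(Db)_i=\sum_j\omega_{ij}(b_i-b_j)$, so that $\langle a,b\rangle=\sum_ia_i(Db)_i$. The Cauchy–Schwarz inequality and (5) give

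$$\sum_i(Db)_i^2\le2\langle b,b\rangle,\qquad\sum_{x:N_x>0}\frac1{N_x}\Big(\sum_{i\in I:\,x_i=x}(Db)_i\Big)^2\le2\langle b,b\rangle.\tag{6}$$

### 3.2 The size of the signal

In this subsection $\mathbf R$ is sufficient, so $\eta_i:=\eta(X_i)=f(x_i)$ for a function $f$ with values in $[0,1]$. The **signal** is $\mu=\langle\eta,\eta\rangle$. It depends on the data only through the features.

A **quadruple** $q$ consists of $i<j$ in $I$ and $i',j'$ in $I'$ such that $y_i=y_j$ and $x_i=x_{i'}\ne x_j=x_{j'}$. Expanding the product $N_{x_i}N_{x_j}$ gives

$$\mu=\sum_qa_q,\qquad a_q=\frac{(f(x_i)-f(x_j))^2}{M_{y_i}H_{x_i}H_{x_j}}.\tag{7}$$

Let $h(s)=s\min(1,s/n)^3$.

**Lemma 1** *If $m\ge2$ and $\Delta(\mathbf S)\ge\gamma$, then $E\mu\ge2^{-12}h(m\gamma)$.*

**Proof** Let $p_{xy}$, $p_x$ and $p_y$ be the joint and marginal probabilities of the values of $\mathbf R$ and $\mathbf S$. There are $m^2(m-1)^2/2\ge m^4/8$ choices of indices. Each forms a quadruple with values $x\neq x'$ and $y$ with probability $p_{xy}p_{x'y}p_xp_{x'}$.

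Given this event, the means of $M_y$, $H_x$ and $H_{x'}$ are at most $2(1+mp_y)$, $2(1+mp_x)$ and $2(1+mp_{x'})$. The reciprocal of a product of three positive numbers is jointly convex. With $\psi(t)=t/(1+t)$, Jensen's inequality yields

$$E\mu\ge\frac m{64}\sum_{x,x',y}\frac{p_{xy}p_{x'y}}{p_y}\,\psi(mp_y)\psi(mp_x)\psi(mp_{x'})\,(f(x)-f(x'))^2.$$

Under the law $p_{xy}p_{x'y}/p_y$, the values $x$ and $x'$ are independent given $y$. Hence $(f(x)-f(x'))^2$ has mean $2\Delta(\mathbf S)\ge2\gamma$.

Each of $x,x',y$ takes a value of marginal probability below $\gamma/(3n)$ with probability at most $\gamma/3$. Discarding these outcomes lowers the mean by at most $\gamma$. On the remaining outcomes, each factor $\psi$ is at least $\psi(m\gamma/(3n))\ge\frac14\min(1,m\gamma/n)$. The claim follows. □

The signal can be far smaller than $\sqrt m$, so an additive concentration bound is not enough. The next lemma gives a multiplicative one.

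**Lemma 2** $P(\mu\le E\mu/2)\le\exp(-E\mu/1456)$.

**Proof** Let $\mu_\ell$ be the sum (7), recomputed after deleting observation $\ell$. Consider a quadruple $q$ with values $x,x',y$. If it contains $\ell$, its term disappears. Otherwise, $M_y$ and at most one of $H_x,H_{x'}$ may decrease by one, and a count that decreases was at least 3. Therefore $|\mu-\mu_\ell|\le d_\ell$, where

$$d_\ell=\sum_qa_q\left(\mathbb 1[\ell\in q]+\frac{3\,\mathbb 1[\ell\in I,\,y_\ell=y]}{M_y}+\frac{3\,\mathbb 1[x_\ell=x]}{H_x}+\frac{3\,\mathbb 1[x_\ell=x']}{H_{x'}}\right).$$

Summing over $\ell$ gives $\sum_\ell d_\ell=13\mu$. By (5), the terms $a_q$ add up to at most

- $1$ over the quadruples containing a given $\ell\in I$,
- $M_y$ over the quadruples with a given value $y$,
- $N_x\le H_x$ over the quadruples involving a given value $x$.

The last total is shared equally by the $N_x$ observations of $I'$ with value $x$, so the first bound also holds for $\ell\in I'$. Thus $d_\ell\le7$, and $\sum_\ell(\mu-\mu_\ell)^2\le91\mu$.

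Let $G(\theta)=\log Ee^{\theta\mu}$ and $-1/7\le\theta<0$. Since $\phi(t)\le t^2$ for $|t|\le1$, inequality (3) gives

$$\theta G'(\theta)-G(\theta)\le91\theta^2G'(\theta)\le91\theta^2E\mu,$$

where the last step uses the convexity of $G$. Hence $(G(\theta)/\theta)'\le91E\mu$. Integrating from $\theta$ to $0$ gives $G(\theta)\le(\theta+91\theta^2)E\mu$. Markov's inequality with $\theta=-1/364$ completes the proof. □

### 3.3 Theoretical properties of CJT

**Theorem 1** *Let $\mathbf R,\mathbf S\in\mathcal S$, $\lambda\ge1$ and $0<\gamma\le1$.*

*(a) If $\mathbf S$ is sufficient, CJT rejects with probability at most $e^{-\lambda}$. This holds for every $m$ and every $\mathbf R$, sufficient or not.*

*(b) If $\mathbf R$ is sufficient, $\Delta(\mathbf S)\ge\gamma$ and $m\ge C\rho(n,\lambda,\gamma)$, then CJT rejects with probability at least $1-4e^{-\lambda}$.*

**Proof** Let $\xi_i=T_i-\eta_i$. Condition on all features and on the labels in $I'$. Then $v$ and $\omega$ are fixed, and the $\xi_i$ with $i\in I$ are independent and centered. By Hoeffding's inequality and (6), for either choice of sign,

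$$P\big(\pm\langle\xi,v\rangle>\sqrt{\lambda\langle v,v\rangle}\big)\le e^{-\lambda}.\tag{8}$$

If $\mathbf S$ is sufficient, then $\eta_i=\eta_j$ whenever $\omega_{ij}>0$. So $\langle T,v\rangle=\langle\xi,v\rangle$, which proves (a).

For (b), write $\zeta_i=v_i-\eta_i$, so that

$$\langle T,v\rangle=\mu+\langle\eta,\zeta\rangle+\langle\xi,v\rangle.$$

Condition on the features only. The term $\langle\eta,\zeta\rangle$ is a linear combination of the centered labels in $I'$. By the second part of (6), its squared coefficients sum to at most $2\mu$. Hence, except with probability $e^{-\lambda}$,

$$\langle\eta,\zeta\rangle\ge-\sqrt{\lambda\mu}.\tag{9}$$

Next, let $Y_x=N_x(\hat f(x)-f(x))^2$. These variables are independent, and at most $n'$ of them have $N_x>0$. Hoeffding's inequality gives $P(Y_x>t)\le2e^{-2t}$, and thus $Ee^{Y_x}\le3$. By (5), $\langle\zeta,\zeta\rangle\le2\sum_xY_x$. Markov's inequality now shows that, except with probability $e^{-\lambda}$,

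$$\langle\zeta,\zeta\rangle\le3n'+2\lambda.\tag{10}$$

Suppose that (9) and (10) hold and that $\langle\xi,v\rangle\ge-\sqrt{\lambda\langle v,v\rangle}$. Since $\sqrt{\langle v,v\rangle}\le\sqrt\mu+\sqrt{3n'+2\lambda}$, the test rejects if

$$\mu>3\sqrt{\lambda\mu}+2\sqrt{\lambda(3n'+2\lambda)}.$$

This is the case when $\mu\ge40(\lambda+\sqrt{n'\lambda})$. By Lemmas 1 and 2, that bound on $\mu$ fails with probability at most $e^{-\lambda}$, provided that

$$h(m\gamma)\ge2^{23}\big(\lambda+\sqrt{n'\lambda}\big).\tag{11}$$

It remains to verify (11). Note that $h(ts)\ge t\,h(s)$ for $t\ge1$.

- If $\lambda\ge n$, then $m\gamma\ge C\lambda\ge n$, so $h(m\gamma)\ge C\lambda$.
- If $\lambda<n$ and the minimum in (1) is its second term, then $h(m\gamma)\ge C\,h(n^{7/8}\lambda^{1/8})=C\sqrt{n\lambda}$.
- If $\lambda<n$ and the minimum is its first term $m_0$, then $m_0\gamma\le n$ and $h(m_0\gamma)=\sqrt{m_0\lambda}$. So $h(m\gamma)\ge(m/m_0)\sqrt{m_0\lambda}\ge\sqrt{Cm\lambda}$, and also $m\ge\lambda$.

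In each case (11) holds when $C$ is large enough. □

## 4 Extending the test to multiple solutions

Theorem 1(b) needs a sufficient reference, and none is known in advance. By part (a), however, a wrong reference does no harm. We can therefore let every set act as the reference.

---
**Algorithm 2** Multiple selection by collision J-tests

**Input:** Data, size bound $k$, error probability $\delta$

1. Set $\lambda=2L+\log(5/\delta)$.
2. Run CJT$(\mathbf R,\mathbf S,\lambda)$ for all $\mathbf R,\mathbf S\in\mathcal S$.
3. **Return** the family $\mathcal A$ of candidates that were never rejected.
---

### 4.1 Theoretical properties

**Theorem 2** *For every distribution and sample size, $\mathcal A$ contains all sufficient sets in $\mathcal S$ with probability at least $1-\delta$. If the distribution is in $\mathcal P_k$ and $m\ge C\rho(n,\lambda,\gamma)$, then (2) holds with probability at least $1-\delta$. In particular, for all $1\le k\le p$ and $0<\gamma\le1$,*

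$$m_{\rm all}=O(\rho(2^k,L,\gamma)).$$

**Proof** By Theorem 1(a), the probability that some sufficient set is rejected is at most $|\mathcal S|^2e^{-\lambda}\le\delta/5$. Fix one sufficient $\mathbf R\in\mathcal S$. By Theorem 1(b), the probability that it fails to reject some $\mathbf S$ with $\Delta(\mathbf S)\ge\gamma$ is at most $4|\mathcal S|e^{-\lambda}\le4\delta/5$. For the last claim, take $\delta=1/3$. Then $\lambda=O(L)$, and $\rho(n,tL,\gamma)\le t\rho(n,L,\gamma)$ for $t\ge1$. □

The algorithm does not take $\gamma$ as an input, so the theorem can be applied with a value of $\gamma$ that depends on the distribution.

**Corollary 1** *For a distribution in $\mathcal P_k$, let $\gamma^*$ be the smallest positive value of $\Delta$ on $\mathcal S$, or $1$ if there is none. If $m\ge C\rho(n,\lambda,\gamma^*)$, then with probability at least $1-\delta$ the family $\mathcal A$ consists of exactly the sufficient sets in $\mathcal S$. Its smallest members are then exactly the solutions.*

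On this event we also obtain the indispensable features, which belong to every solution, and the replaceable ones, which belong to some but not all.

The proofs use only that $T\in[0,1]$ and that each set takes at most $n$ values. The upper bound therefore extends to features with $q$ levels, with $n=q^k$. A target with a fixed number of classes can be handled by testing each class indicator.

### 4.2 Computational complexity

Within each value of $\mathbf S$, the form $\langle\cdot,\cdot\rangle$ is a multiple of a weighted covariance. One test therefore takes $O(mk)$ arithmetic operations, and Algorithm 2 takes $O(|\mathcal S|^2mk)$. Polynomial time for unbounded $k$ should not be expected, since $\mathcal P_k$ contains noisy sparse parities.

The event in Theorem 2 covers all candidates at once, including candidates chosen by looking at the same data. Given a sufficient reference, CJT can thus serve as the equivalence test of a faster search such as TMFBS, for sets of size at most $k$.

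## 5 Optimality

We construct distributions in which the dependence between a feature and the target is invisible in any three observations from one bin. Rarer groups of four or more observations are hidden among bins of larger mass. This device comes from the lower bounds of Canonne et al. (2018), which build on Valiant (2011) and Diakonikolas and Kane (2016).

The additional difficulty is to hide $\Omega(k)$ relevant features while keeping $\Omega(2^k)$ bins. We do this by letting each hidden feature also serve as an address bit for the others.

### 5.1 Two priors that agree on three observations

In this subsection, bits are coded as $\pm1$. Let $\alpha$ and $\tau$ be independent uniform signs, and consider the following table for a feature $A$ and the target:

$$P(A=a,T=t)=\frac14\left(1+\frac{B\alpha a}4+\frac{B\tau t}4+\frac{\alpha\tau at}{16}\right).$$

Under the prior $\pi_0$ we set $B=1$. Then $A$ and $T$ are independent coins with independent means $\alpha/4$ and $\tau/4$, and every entry exceeds $1/8$.

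Under the prior $\pi_1$ we draw $B$ uniformly from $\{0,\sqrt2\}$. The entries are again positive, and $|\mathrm{Cov}(A,T)|=|1-B^2|/16=1/16$. Therefore

$$\mathrm{Var}\big(P(T=1\mid A)\big)\ge\tfrac14\mathrm{Cov}(A,T)^2=2^{-10}.\tag{12}$$

*Up to three observations from one table have the same law under both priors.* To see this, expand a product of at most three entries and average over $\alpha$ and $\tau$. The surviving monomials are $1$, $(B\alpha)^2$, $(B\tau)^2$, $(\alpha\tau)^2$ and $(B\alpha)(B\tau)(\alpha\tau)$. Their means depend on the prior only through $EB^2$, which equals $1$ in both cases.

### 5.2 A family of hard distributions

Let $k\ge8$, let $r\le k/2$ be a power of two, and let $d\ge1$. Use $k-r$ **common** features and $r$ **blocks** of $d$ features. Any remaining features are constant. Each block $g$ has one **special** feature $J_g$.

A **bin** is a pair $(g,z)$, where $g$ is a block and $z$ is a nonzero word of $k-1-\log_2r$ bits. The number of bins is $K=n/2-r\ge n/4$. In an observation from bin $(g,z)$, the first $\log_2r$ common features spell $g$. The other common features and the $r-1$ blocks other than $g$ spell $z$, with all features of a block showing the same bit.

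Now let $m$ be the total sample size, assume $\gamma\le2^{-18}$, and put

$$\kappa=\frac{n'}{100n},\qquad u=\frac{2^{19}m\gamma}{n}.$$

Draw a distribution as follows, independently across bins.

1. With probability $\kappa$ the bin is a **mask**, with weight $1$ and a table from $\pi_0$. Otherwise it is a **signal bin**, with weight $u$ and a table from $\pi_1$.
2. In bin $(g,z)$, the pair $(J_g,T)$ follows the table. Every other feature of block $g$ is an independent coin of mean $\pm1/4$, with its sign drawn uniformly for that bin and feature.
3. Add the all-zero observation with weight $20m$, and divide all weights by their sum $W$.

We observe a Poisson$(W)$ number of i.i.d. observations. Different bins then produce independent data, and each count is Poisson with mean equal to the weight of the bin.

Let $P_J$ be the law of the data for a fixed $J=(J_1,\dots,J_r)$. Let $P_0$ be the law when all tables come from $\pi_0$. Under $P_0$ the special features behave like the other coins, so $P_0$ does not depend on $J$.

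**Lemma 3** *(a) The $k$ common and special features always form a sufficient set.*

*(b) With probability at least $0.89$, at least $m$ observations are drawn, and every set $\mathbf S$ that omits more than $r/2$ special features has $\Delta(\mathbf S)\ge\gamma$.*

*(c) If $\mathrm{KL}(P_J\Vert P_0)\ge\Lambda>0$, then $m\ge c\rho(n,\Lambda,\gamma)$.*

**Proof** (a) These features reveal the bin $(g,z)$ and the value of $J_g$. Given those, the other features are independent of $T$. The added observation is recognized by $z=0$.

(b) By Markov's inequality, the number of masks exceeds $K/4$ with probability at most $0.04$, and exceeds $m$ with probability at most $0.005$. Since $W\ge20m$, Chebyshev's inequality shows that fewer than $m$ observations are drawn with probability at most $0.06$.

Suppose that none of these events occurs. As $Ku\le m$, we have $W\le22m$. The blocks whose special feature is omitted own at least $K/2-K/4\ge n/16$ signal bins. Within each such bin, $X_{\mathbf S}$ is independent of $\eta$. By (12), the conditional mean of $(\eta-\eta_{\mathbf S})^2$ there is at least $2^{-10}$. Hence

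$$\Delta(\mathbf S)\ge\frac n{16}\cdot\frac u{22m}\cdot2^{-10}\ge\gamma.$$

(c) The divergence adds over bins. The non-special coins can be ignored, since they are independent of the rest given the count and have the same law in both cases. Let $q_0^j$ and $q_1^j$ be the laws of $j$ observations under $\pi_0$ and $\pi_1$. Then $q_0^j\ge8^{-j}$ pointwise, and $q_0^j=q_1^j$ for $j\le3$.

Revealing the type of a bin can only increase the divergence, so each bin contributes at most $u\log8$. Therefore $\Lambda\le3nu$, which means

$$m\gamma\ge c\Lambda.\tag{13}$$

If $u>1$, then also $m\gamma\ge cn$. Together with (13) this gives $m\gamma\ge cn^{7/8}\Lambda^{1/8}$, and we are done.

Suppose that $u\le1$. The two laws assign to a sequence $w$ of length $j$ probabilities that differ by at most $(u^j/j!)\,|q_1^j(w)-q_0^j(w)|$. Because of the masks, its probability under $P_0$ is at least $\kappa q_0^j(w)/(e\,j!)$. Also $\sum_w(q_1^j-q_0^j)^2/q_0^j\le8^j$. For one bin, we obtain

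$$\mathrm{KL}\le\chi^2\le\sum_{j\ge4}\frac{e\,(8u^2)^j}{\kappa\,j!}\le\frac{e^9u^8}\kappa.\tag{14}$$

Summing over bins gives $(m\gamma)^8\ge c\Lambda n^6n'$. If $n'=m$, then $m$ is at least a constant times the first term of the minimum in (1). If $n'=n$, the same holds for the second term. Combining this with (13) proves (c). □

### 5.3 The minimax rates

**Theorem 3** *Let $k\ge8$ and $0<\gamma\le2^{-18}$.*

*(a) If $p\ge100k$, then*

$$c\,\rho(2^k,L,\gamma)\ \le\ m_{\rm one}\ \le\ m_{\rm all}\ \le\ C\rho(2^k,L,\gamma).$$

*(b) Let $\delta\le1/16$. Given a sufficient reference $\mathbf R\in\mathcal S$ and a candidate $\mathbf S\in\mathcal S$, distinguishing $\Delta(\mathbf S)=0$ from $\Delta(\mathbf S)\ge\gamma$ with error probability at most $\delta$ has worst-case sample complexity $\Theta(\rho(2^k,\log(1/\delta),\gamma))$.*

**Proof** The upper bounds are Theorem 2, and Theorem 1 with $\lambda=\log(4/\delta)$.

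(a) Let $r$ be the largest power of two not exceeding $k/2$, and let $d=\lceil p/k\rceil$. Then $r\ge4$, $r>k/4$, and the construction uses at most $p$ features. Draw $J$ uniformly.

Take an algorithm that solves the single selection problem with $m$ samples, and run it on the first $m$ observations. Let $\mathcal E$ be the event that there are at least $m$ observations and that the output contains at least $r/2$ special features. By Lemma 3(a) and (b), $\mathcal E$ has probability at least $2/3-0.11>1/2$.

If the data come from $P_0$ instead, the output is independent of $J$. Given the output, the number of special features in it is a sum of independent indicators with total mean at most $k/d$. By the Chernoff bound, $\mathcal E$ then has probability at most

$$\left(\frac{ek/d}{r/2}\right)^{r/2}\le\left(\frac{8e}d\right)^{r/2}\le\exp\big(-\max(3,L/32)\big).$$

The last step uses $\log(d/(8e))\ge\max\{1.5,\ \frac14\log(ep/k)\}$, which holds for $p/k\ge100$.

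Apply (4) to the joint laws of $J$ and the data. It shows that the average of $\mathrm{KL}(P_J\Vert P_0)$ over $J$ is at least $L/128$. Lemma 3(c) now gives the claim.

(b) Take $r=d=1$. Let $\mathbf R$ contain all $k$ features of the construction, and let $\mathbf S$ contain the common ones. Let $\mathcal E$ be the event that there are at least $m$ observations and the test rejects. Under $P_0$ both sets are sufficient, so $P_0(\mathcal E)\le\delta$. By Lemma 3(a) and (b), $P_J(\mathcal E)\ge1/2$. Inequality (4) gives $\mathrm{KL}(P_J\Vert P_0)\ge\frac14\log(1/\delta)$, and Lemma 3(c) applies. □

### 5.4 Relation to the comprehensive approach

The comprehensive approach tests information equivalence by comparing each set with the union of the two. Borboudakis and Tsamardinos (2021) recommend it for the final decision. They regard the J-test as a less demanding approximation, because it can miss interactions between the sets.

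Algorithm 2 never needs to detect such interactions, since a sufficient reference already determines $\eta$. The next result shows that detecting them is polynomially more expensive, whatever test is used.

**Proposition 1** *Let $\mathbf F$ be the disjoint union of $\mathbf R$ and $\mathbf S$, each of size $k$, with $k$ large. Suppose that a test accepts whenever the two sets are information equivalent and rejects whenever $\Delta(\mathbf S)\ge1/36$, each with probability at least $2/3$. Then it uses $\Omega(2^{4k/3})$ samples.*

**Proof** We follow the usual lower bound for closeness testing (Valiant 2011). Assume $m\le n^{4/3}$, and use the $n^2$ values of $X$ as bins, with Poisson sampling as before. Each bin is independently a mask of weight $1$ with probability $\kappa=m/n^2$. Otherwise it has weight $u=20m/n^2\le1$.

Under $P_0$ all labels are fair coins, so the sets are information equivalent. Under $P_1$ the same holds in the masks, while every other bin has one fixed label, chosen by a fair coin.

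We always have $W\ge20m$, and $W\le120m$ with probability at least $0.99$. With probability $1-o(1)$ under $P_1$, every value of $\mathbf S$ has at least $n/3$ non-mask bins with each label. Since $t^2+(1-t)^2\ge1/2$, we then have

$$\Delta(\mathbf S)\ge n\cdot\frac n6\cdot\frac uW\ge\frac1{36}.$$

So the test has enough observations and rejects with probability at least $1/2$ under $P_1$, and at most $1/3$ under $P_0$. By Pinsker's inequality, $\mathrm{KL}(P_1\Vert P_0)\ge1/18$.

On the other hand, bins with at most one observation look the same under both laws. The calculation in (14), with $j\ge2$ and with $2^j$ in place of $8^j$, gives $\mathrm{KL}(P_1\Vert P_0)\le n^2e^3u^4/\kappa=O(m^3/n^4)$. Hence $m=\Omega(n^{4/3})$. □

### 5.5 Related methods

The exponents $6/7$ and $7/8$, and statistics built from four observations, first appeared in the work of Canonne et al. (2018). Their setting with two binary variables corresponds to a reference that is the candidate plus one feature. For constant $\delta$, the lower bound in Theorem 3(b) is essentially theirs. What Theorem 1 adds is that the same exponents suffice when the two sets are disjoint and their union has $4^k$ cells. The four observations are linked by a chain of collisions in different sets, and do not have to fall in one conditioning cell.

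A fractional power of $\log(1/\delta)$ is known to be optimal for closeness and independence testing (Diakonikolas et al. 2021). Here it is what makes the search over all sets cheap. Selecting models through pairwise tests is a classical idea (Birgé 2006). Assessing predictability with fewer samples than learning requires has been studied for linear models by Kong and Valiant (2018).

## 6 Conclusion

We determined the minimax sample complexity of single and multiple feature selection for binary data, up to constant factors, when $k\ge8$, $p\ge100k$ and $\gamma$ is small. The two problems have the same rate. It is attained by a nonparametric J-test that never fits a model on the union of two feature sets.

The results have three limitations. First, the power guarantee requires an exactly sufficient set of size at most $k$, and sets with $0<\Delta(\mathbf S)<\gamma$ may be either kept or rejected. Second, the search is exhaustive. Third, the constants have not been optimized, and the test has not been evaluated on data. Natural next steps are to treat continuous features, and to ask whether a greedy search can reach the same rate under the composition property.
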